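# Optimal Robustness of Diffusion Watermarks with Model-Free Detection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distortion-free watermarks leave the output law of a diffusion model unchanged. Their robustness is usually proved only for the latent noise, which the detector must first recover with the network. We determine how large an adversarial Euclidean perturbation of the output such a watermark can survive. Our sampler replaces the noise of each step by the gradient of a secret Gaussian field at the current denoised estimate. The detector sums these fields at the suspect point and uses neither the model nor the prompt. At a small false-positive rate $\alpha$, an attack of radius $r$ succeeds essentially only to the extent that $\alpha^{-O(1/\varepsilon^2)}$ balls of radius $(1+\varepsilon)r$ cover the output law. Conversely, mass covered by far fewer than $1/\alpha$ balls of radius $r$ cannot be protected by any scheme, even with a computationally unbounded detector that knows the model. The radius is therefore optimal up to a factor $1+\varepsilon$, and the false-positive exponent up to a factor $O(\varepsilon^{-2})$, for every bounded distribution with an accurate denoiser. The construction runs in polynomial time and tolerates adaptive detector queries. A variant with no additional network evaluations loses a further doubly logarithmic factor in the exponent.

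**Keywords:** diffusion models, distortion-free watermarking, adversarial robustness, covering numbers, Gaussian fields

## 1 Introduction

A generative watermark couples the output of a model to a secret key, so that the key holder can later recognize it. Kuditipudi et al. (2024) ask for three properties. The watermark should be *distortion-free*, leaving the output law unchanged. Its detector should be *model-free*, needing neither the network nor the prompt. It should also be *robust* to modification of the output. We study the resulting question for diffusion models: how large an adversarial perturbation can such a watermark survive, and how much is lost because the detector does not know the model?

Let $X\in\mathbb R^d$ be the generated sample, with law $\mu$. An attacker who knows the model and the scheme, but not the key, produces $Z$ with

$$\|Z-X\|\le r .$$

The detector should accept $Z$, while accepting any fixed point with probability at most $\alpha$. If far fewer than $1/\alpha$ balls of radius $r$ cover most of $\mu$, the attacker can round $X$ to the nearest center, and detection is impossible. We show that this is essentially the only obstruction.

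Most distortion-free diffusion watermarks plant the key in the initial noise and detect it by approximately inverting the sampler (Yang et al., 2024; Gunn et al., 2025). Their guarantees are conditional on the quality of that inversion. To our knowledge, no efficient scheme was known to approach the covering limit against arbitrary attacks on general distributions.

The difficulty is that the detector knows neither where $\mu$ is located nor at which scales its randomness lies. The noise injected at step $k$ is correlated with $X-m_k$, where $m_k$ is the current denoised estimate. The detector cannot compute $m_k$, and $m_k$ may be much larger than $X-m_k$.

A stationary random field performs this subtraction implicitly. If the injected noise is $\nabla H(m_k)$, then the conditional mean of $H(Z)$ is approximately $\langle Z-m_k,\nabla H(m_k)\rangle$ for $Z$ near $m_k$. Evaluating $H(Z)$ does not require $m_k$. Each step therefore contributes evidence proportional to $\|X-m_k\|^2$, as long as this distance exceeds the attack radius. Moreover, the total of these contributions cannot be small unless $X$ lies in a set with a small cover.

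Our contributions are the following.

1. We construct an exactly distortion-free watermark with a model-free detector and bound its miss probability under every Euclidean attack (Theorem 5.2). No smoothness, log-concavity or invertibility is assumed.
2. We show that it matches the best model-aware scheme for each individual model, up to a factor $1+\varepsilon$ in the radius and $O(\varepsilon^{-2})$ in $\log(1/\alpha)$ (Corollary 5.4). The scheme does not need to know the attack radius.
3. We verify the hypothesis on the sampler from the usual $L^2$ denoising error (Proposition 6.1). We also exhibit exponential separations from candidate selection and from seed correlation (Section 7).

Section 2 sets up the problem and Section 3 discusses earlier work. Section 4 develops the field and trajectory estimates. Section 5 gives the watermark and its optimality. Sections 6 and 7 treat learned denoisers and a solvable model, and Section 8 concludes. Proofs are in the appendix.

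## 2 Background and Problem Setting

*Diffusion samplers.* Fix integers $b\ge2$ and $J\ge1$, and put $T=b^J$. Let $0=t_0<\dots<t_n=T$ be a public grid containing $1,b,\dots,b^J$, with steps $h_k=t_{k+1}-t_k$. A sampler runs

$$Y_0=0,\qquad m_k=\widehat m_k(Y_k),\qquad Y_{k+1}=Y_k+h_km_k+\sqrt{h_k}\,\xi_k, \tag{1}$$

where $\xi_0,\dots,\xi_{n-1}$ are independent $\mathcal N(0,I_d)$ vectors. This is the DDPM sampler (Ho et al., 2020) with the signal-to-noise ratio as time (Montanari, 2023). The denoisers $\widehat m_k$ are arbitrary measurable maps and may depend on a prompt.

The output $X$ is obtained from the trajectory by any further randomized procedure, typically more denoising steps. We choose units so that $\|X-m_0\|\le1$ almost surely. We write $\mathbb Q$ for the law of $(\xi,X)$ and $\mu$ for the law of $X$.

*Forward laws.* For $x\in\mathbb R^d$, let $\mathbb P_x$ be the law under which $X=x$ and the vectors

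$$\zeta_k=\xi_k-\sqrt{h_k}\,(X-m_k) \tag{2}$$

are independent standard Gaussians. Equivalently, $Y_k=t_kx+W_{t_k}$ for a Brownian motion $W$.

We call the sampler **$(\Lambda,\eta)$-faithful**, where $\Lambda,\eta\ge0$, if some mixture $\mathbb P=\int\mathbb P_x\,P(dx)$ satisfies

$$\mathbb Q(F)\le e^{\Lambda}\,\mathbb P(F)+\eta\qquad\text{for every event }F. \tag{3}$$

This says that the sampler approximately reverses the noising of some distribution. Section 6 shows that accurate denoisers give $\Lambda=0$ and small $\eta$.

*Watermarks and attacks.* A scheme consists of a random key, a keyed sampler and a keyed detector. It is distortion-free if its output, averaged over the key, has law $\mu$. It is $\alpha$-sound if every fixed $z$ is accepted with probability at most $\alpha$ over the key, as in Christ et al. (2024).

An *attack of list size $L$* is any Markov kernel from $X$ to points $Z_1,\dots,Z_L$. It *succeeds at radius $r$* if some $Z_i$ with $\|Z_i-X\|\le r$ is rejected. Ordinary attacks have $L=1$. An attacker who learns $q$ bits about the key, for example through $q$ adaptive detector queries, is covered by $L=2^q$: list its output for every possible answer string.

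*Covering function.* Define

$$\mathrm{Cover}_\mu(r,B)=\sup\{\mu(U):\ U\text{ is a union of at most }B\text{ closed balls of radius }r\}.$$

This is the inverse of the approximate covering number of Jalal et al. (2021).

## 3 Related Work

*Watermarks in the initial noise.* Tree-Ring (Wen et al., 2023), Gaussian Shading (Yang et al., 2024) and the pseudorandom-code watermark (Christ and Gunn, 2024; Gunn et al., 2025) all detect through network inversion. Gesny and Giboulot (2026) and Lee and Chang (2026) analyze security at the level of the seed. Yeh et al. (2026) and EigenMark (2026) study how errors pass from the output to the latent space. Our guarantee concerns perturbations of the sampler's output and involves no inversion. The pseudorandom-code schemes offer undetectability under key reuse, which ours does not.

*Detection without inversion.* NoisePrints (Goren et al., 2025) correlates the output directly with the initial noise, and is the closest earlier detector. Yossef et al. (2026) obtain distortion-free watermarks for arbitrary black-box generators by selecting among candidates with a semantic hash. Section 7 compares both mechanisms with ours. Using a periodic function to remove interference from an unknown host signal is the idea behind quantization index modulation (Chen and Wornell, 2001). Our fields are built from Fourier features (Rahimi and Recht, 2007).

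*Limits of robustness.* Zhao et al. (2024) and Saberi et al. (2024) show that regeneration removes watermarks that are small perturbations. Zhang et al. (2024) remove general watermarks by random walks with no distance constraint. Francati et al. (2025) determine the threshold for symbol corruption at the coding layer, and Jeon et al. (2026) study information-theoretic limits of latent-space watermarking. Quantization attacks are classical (Cohen and Lapidoth, 2002; Moulin and O'Sullivan, 2003), and our converse is their elementary one-shot form. The new part of our characterization is achievability.

*Information along diffusion paths.* Relative entropy between diffusion paths is given by the energy of their drift difference (Föllmer, 1985). Meng (2026) formulates this as a budget for conditioning a diffusion model: the integrated energy of the posterior-minus-prior score equals the information supplied by the condition. Lemmas 4.3 and 4.4(ii) are high-probability, discrete-time bounds of this kind. Diffusion trajectories also serve as random codebooks in lossy compression (Theis et al., 2022).

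## 4 Field Identities and Trajectory Energy Bounds

### 4.1 A Stationary Gaussian Field

Fix vectors $\omega_1,\dots,\omega_p\in\{\pm1\}^d$ such that a uniformly chosen one has unbiased, four-wise independent coordinates. Explicit families with $p=O(d^2)$ exist (Alon et al., 1986). For a standard Gaussian vector $\Gamma\in\mathbb R^{2p}$, define

$$H(z)=\frac1{\sqrt p}\sum_{i=1}^p\big(\Gamma_i\cos\langle\omega_i,z\rangle+\Gamma_{p+i}\sin\langle\omega_i,z\rangle\big),\qquad \phi(v)=\frac1p\sum_{i=1}^p\omega_i\sin\langle\omega_i,v\rangle .$$

**Lemma 4.1 (Field identities).** For all $z,c,v\in\mathbb R^d$,

$$H(z)\sim\mathcal N(0,1),\qquad \nabla H(c)\sim\mathcal N(0,I_d),\qquad \mathbb E[H(z)\nabla H(c)]=\phi(z-c).$$

Moreover, $\|\phi(v)\|\le1$ and $\|\phi(v)-v\|\le\|v\|^3/2$.

**Lemma 4.2 (Evidence from one step).** Let $0<\varepsilon\le1$ and $\ell>0$. If $\|y-v\|\le\|y\|/(1+\varepsilon)$, then

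$$\ell\,\langle\phi(v/\ell),y\rangle\ \ge\ \frac\varepsilon3\|y\|^2-8\Big(\|y\|-\frac\ell3\Big)_+^2 .$$

We apply this with $y=X-m_k$ and $v=Z-m_k$. The bound is deterministic, so it holds for every direction of attack. The negative term is the cost of using a length scale $\ell$ that is too short.

### 4.2 Trajectory Energy and Covering

For a target $K>0$, define

$$E_k=\sum_{i<k}h_i\|X-m_i\|^2,\qquad \theta=\min\big(\{k:E_k\ge K\}\cup\{n\}\big).$$

**Lemma 4.3 (Low energy forces a small cover).** Let $u\ge\max(1,\log n)$, $K\ge4u$ and $\varrho>0$. Let $\mathcal C$ be the event that $\|X-m_k\|\le\varrho$ for some $k<\theta$. There is a set $U\subseteq\mathbb R^d$ such that

$$\mu(U)\le\mathrm{Cover}_\mu(\varrho,e^{2K})+e^{-u},\qquad \mathbb P(\mathcal C\cap\{X\notin U\})\le2e^{-u}.$$

Thus, unless the output lies in an easily covered set, the sampler accumulates energy $K$ before its estimate comes within $\varrho$ of the output.

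### 4.3 The Scale Profile

The length scale of the field must follow $\|X-m_k\|$, which is random and need not be monotone. We show that a short list of monotone profiles suffices.

Divide the steps into blocks $I_0=\{k:t_k<1\}$ and $I_j=\{k:b^{j-1}\le t_k<b^j\}$ for $1\le j\le J$. Let $j(k)$ be the block containing $k$. The durations $\lambda_j=\sum_{k\in I_j}h_k$ satisfy $\lambda_0=1$, $\lambda_j\le b\lambda_{j-1}$ and $\sum_j\lambda_j=T$. Put

$$c_0=m_0,\qquad c_j=\frac1{\lambda_{j-1}}\sum_{k\in I_{j-1}}h_km_k .$$

Let $[y]$ denote the least integer power of $b$ that is at least $\max(y,1/T)$. The *profile* of $(\xi,X)$ is

$$\tau_0=1,\qquad \tau_j=\min\big\{\tau_{j-1},\ [\,\|X-c_j\|^2\,]\big\}.$$

It belongs to the set $\mathcal S$ of sequences $1=s_0\ge\dots\ge s_J$ with values in $\{1,b^{-1},\dots,b^{-J}\}$. This set has size

$$N=\binom{2J}{J}\le T^{2/\log_2b}.$$

**Lemma 4.4 (Profile bounds).**

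(i) For every $(\xi,X)$, we have $\sum_{j\le j(\theta-1)}\lambda_j\tau_j\le b^2K+2$.

(ii) For every $u>0$ there are events $F_1,F_2$ with $\mathbb Q(F_1)\le Ne^{-u}$ and $\mathbb P(F_2)\le e^{-u}$ such that, on $\{\|X-m_0\|\le1\}\setminus(F_1\cup F_2)$,

$$\sum_{k<n}h_k\Big(\|X-m_k\|-2\sqrt{\tau_{j(k)}}\Big)_+^2\le8u .$$

Part (i) will bound the variance of the detector. Part (ii) bounds the total loss from excursions above the profile. Neither bound depends on the dimension.

## 5 The Watermark and Its Optimality

### 5.1 Construction

The parameters are a false-positive rate $\alpha\in(0,1)$ and a target $K$. Put $A=\lceil\log_2(2b^2(J+1))\rceil$, and define the length scales

$$\ell_{k,a}^2=\frac{36\cdot2^aK}{(J+1)\lambda_{j(k)}},\qquad 0\le a\le A .$$

For $s\in\mathcal S$, let $a_k(s)$ be the least $a$ with $\ell_{k,a}^2\ge36s_{j(k)}$, or $A$ if there is none. Write $\ell_k(s)=\ell_{k,a_k(s)}$.

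*Key.* The key has $M$ independent parts. Each part consists of independent copies $H_{k,a}$ of the field $H$, for $0\le k<n$ and $0\le a\le A$.

*Sampler.* A run uses one part of the key and executes (1) with

$$\xi_k=\sum_{a=0}^Aw_{k,a}\,(\nabla H_{k,a})(m_k/\ell_{k,a}),\qquad \sum_aw_{k,a}^2=1 . \tag{4}$$

It then produces $X$ as the original sampler does. There are two variants.

- **One pass.** Take $M=1$ and all weights equal to $w=(A+1)^{-1/2}$.
- **Restart.** Take $M=\lceil N\log(1/\alpha)\rceil$ and $w=1$. For each part in turn, draw $s$ uniformly from $\mathcal S$ and run with $w_{k,a}=\mathbf 1\{a=a_k(s)\}$. Return the output of the first run whose profile $\tau$ equals its guess $s$. If no run matches, return the last output.

*Detector.* Given $z$, compute for each part of the key, each $s\in\mathcal S$ and each $1\le i\le n$,

$$S_{s,i}(z)=\sum_{k<i}\sqrt{h_k}\,\ell_k(s)\,H_{k,a_k(s)}\big(z/\ell_k(s)\big),\qquad V_{s,i}=\sum_{k<i}h_k\ell_k(s)^2 .$$

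Accept if any of these statistics satisfies $S_{s,i}(z)\ge\sqrt{2V_{s,i}\log(nNM/\alpha)}$.

**Proposition 5.1 (Validity).** For arbitrary denoisers, both variants are exactly distortion-free and $\alpha$-sound.

The one-pass sampler makes no additional network evaluations. The restart sampler uses at most $N$ runs in expectation, and $N$ is an arbitrarily small power of $T$ when $b$ is a large constant. Detection takes $O(Mn(Ad^3+N))$ real operations.

### 5.2 Robustness

**Theorem 5.2 (Robustness up to the covering limit).** Let the sampler be $(\Lambda,\eta)$-faithful. Let $0<\varepsilon\le1$ and $L\ge1$, and suppose that

$$K\ge\frac{2^{14}b^2}{\varepsilon^2w^2}\,u,\qquad u=\Lambda+\log\frac{8nNML}{\alpha}. \tag{5}$$

Then, for every $r\ge\sqrt{K/T}$, every attack of list size $L$ succeeds at radius $r$ with probability at most

$$\mathrm{Cover}_\mu\big((1+\varepsilon)r,\ e^{2K}\big)+\eta+2\alpha .$$

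The condition on $r$ asks that the grid extend to a sufficiently low noise level. Model error $\Lambda$ and key leakage $\log L$ enter (5) additively. For the restart variant with fixed $b$ and $\varepsilon$, each may therefore be a constant fraction of the covering entropy.

### 5.3 Converse and Instance Optimality

Let $\beta^*_\mu(r,\alpha)$ be the infimum, over all distortion-free $\alpha$-sound schemes for $\mu$, of the worst-case success probability of an attack with $L=1$ at radius $r$. These schemes may depend on $\mu$ and $r$, and may use unlimited computation.

**Proposition 5.3 (Quantization attack).** For all $r$ and $B$,

$$\beta^*_\mu(r,\alpha)\ge\mathrm{Cover}_\mu(r,B)-B\alpha .$$

**Corollary 5.4 (Instance optimality).** Let the sampler be $(\Lambda,\eta)$-faithful, and suppose that $\log(1/\alpha)\ge\Lambda+\log(8nNL)$. Take $K=2^{16}b^2(\varepsilon w)^{-2}\log(1/\alpha)$. For every $r\ge\sqrt{K/T}$, every attack of list size $L$ succeeds at radius $r$ with probability at most

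$$\beta^*_\mu\big((1+\varepsilon)r,\ \alpha^{\kappa}\big)+\eta+3\alpha,\qquad \kappa=1+\frac{2^{17}b^2}{\varepsilon^2w^2}.$$

For fixed $b$, the restart variant has $\kappa=O(\varepsilon^{-2})$. The one-pass variant has $\kappa=O(\varepsilon^{-2}\log\log T)$ as $T\to\infty$. In the stated range, knowledge of the model and unlimited computation thus improve the radius by at most a factor $1+\varepsilon$, once a constant factor in the false-positive exponent is conceded.

*Several outputs.* To mark $q$ outputs, use $q$ independent keys and test each at level $\alpha/q$. The outputs then have exactly their unwatermarked joint law. The quantity $u$ increases by $O(\log q)$, and the detector is run $q$ times.

## 6 From Accurate Denoisers to Faithful Samplers

Let the data $X_0\sim P_0$ lie in a closed convex set $\Omega$ of diameter at most one, and let the denoisers take values in $\Omega$. Continue (1), with unkeyed noise, up to a time $t_{n'}=T'\ge2T$. Output the projection $X=\Pi_\Omega(Y_{n'}/T')$. With $\overline Y_t=tX_0+W_t$, define the excess denoising loss

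$$\mathcal E^2=\sum_{k<n'}h_k\,\mathbb E\big\|\widehat m_k(\overline Y_{t_k})-\mathbb E[X_0\mid\overline Y_{t_k}]\big\|^2 .$$

**Proposition 6.1 (Faithfulness from $L^2$ accuracy).** If $h_k\le\gamma\max(1,t_k)$ for all $k<n'$, the sampler is $(0,\eta)$-faithful with

$$\eta=\tfrac12\sqrt{\mathcal E^2+\gamma(1+d\log T')}+\sqrt{dT/(2T')} .$$

Its output can be coupled with $X_0$ so that $\Pr(\|X-X_0\|>\sigma)\le\eta+d/(T'\sigma^2)$ for all $\sigma>0$.

The proof follows the standard relative-entropy analysis of DDPM (see Benton et al., 2024). A suitable grid has $O(\gamma^{-1}\log T')$ steps for $\gamma\le1$.

Larger errors can be absorbed by $\Lambda$. If $\mathrm{KL}(\mathbb Q\|\mathbb P)\le D$, then $\mathbb E_{\mathbb Q}(\log d\mathbb Q/d\mathbb P)_+\le D+1$. Markov's inequality gives (3) with $\Lambda=(D+1)/\eta$ for every $\eta>0$.

## 7 A Solvable Model and Two Baselines

Let $P_0$ be uniform on a sphere of radius $\rho$ in a $k_0$-dimensional affine subspace, with the sphere contained in $\Omega$. The detector knows neither the center nor the subspace.

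**Corollary 7.1 (Sharp threshold for spheres).** Fix $\delta\in(0,1)$. Let $d\to\infty$ with $k_0\ge d^{\Omega(1)}$ and $\rho\ge d^{-O(1)}$, and use exact denoisers. For a suitable grid of polynomial size, the restart scheme runs in polynomial time and has $\alpha=\exp(-\Omega(\delta^3k_0))$. It survives every attack with $L=1$ at radius $(1-\delta)\rho$ with probability $1-o(1)$. At radius $(1+\delta)\rho$, every distortion-free scheme with $\alpha=o(1)$ is defeated with probability $1-o(1)$.

*Candidate selection.* Suppose a sampler returns one of $q$ candidates drawn independently of the key. Soundness and a union bound limit its detection probability to $q\alpha$, even with no attack. Matching Corollary 7.1 therefore requires exponentially many candidates.

*Seed correlation.* Take $k_0=d$ and $\rho=d^{-1/2}$, and center the sphere at a unit vector $x_0$. Under any coupling of $X\sim P_0$ with a standard Gaussian seed $G$,

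$$\big\langle G,X/\|X\|\big\rangle\le\langle G,x_0\rangle+2\rho\|G\|,$$

and the right side is bounded in probability. A detector that thresholds this normalized correlation has vanishing power as $\alpha\to0$, again with no attack. Corollary 7.1 gives $\alpha=e^{-\Omega(d)}$ for the same model.

## 8 Conclusion

The Euclidean robustness of distortion-free diffusion watermarks is governed by the covering function of the output law. Gradients of secret stationary fields attain this limit, up to $1+\varepsilon$ in the radius and $O(\varepsilon^{-2})$ in the exponent, with a detector that never evaluates the model.

The constants in our analysis are large, and we have not determined the best constant in the exponent or tested the scheme experimentally. Distances are measured in the space where the diffusion runs. Faithfulness may fail for strongly guided or few-step samplers. Two questions remain open: whether a single pass can avoid the $\log\log T$ factor, and whether the same robustness is compatible with cryptographic undetectability under one reusable key.

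## Appendix A: Proofs

We use one standard inequality throughout. Let $\chi_k$ be independent standard Gaussian vectors. Let each $v_k$ be a function of $\chi_0,\dots,\chi_{k-1}$ and of variables independent of $\chi$. Then $\exp(\sum_k\langle v_k,\chi_k\rangle-\frac12\sum_k\|v_k\|^2)$ has mean one, so

$$\Pr\Big(\sum_k\langle v_k,\chi_k\rangle>\frac12\sum_k\|v_k\|^2+u\Big)\le e^{-u}. \tag{6}$$

If $\sum_k\|v_k\|^2\le\overline V$ surely, rescaling the $v_k$ gives

$$\Pr\Big(\sum_k\langle v_k,\chi_k\rangle<-\sqrt{2\overline Vu}\Big)\le e^{-u}. \tag{7}$$

### A.1 Proof of Lemma 4.1

Let $\omega$ be uniform on $\omega_1,\dots,\omega_p$. Four-wise independence gives $\mathbb E\,\omega\omega^\top=I_d$ and $\mathbb E\langle\omega,v\rangle^4\le3\|v\|^4$. The three Gaussian identities follow from $\sin^2+\cos^2=1$ and the subtraction formula for the sine.

For a unit vector $y$, we have $|\langle y,\phi(v)\rangle|\le\mathbb E|\langle\omega,y\rangle|\le1$. Since $|\sin t-t|\le|t|^3/6$, Hölder's inequality also gives

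$$|\langle y,\phi(v)-v\rangle|\le\tfrac16\,\mathbb E\,|\langle\omega,y\rangle|\,|\langle\omega,v\rangle|^3\le\tfrac12\|v\|^3 .\qquad\square$$

### A.2 Proof of Lemma 4.2

Note that $\|v\|\le2\|y\|$. If $\|y\|\le2\ell/3$, then $\|y\|\|v\|\le\ell^2$, and Lemma 4.1 gives

$$\ell\langle\phi(v/\ell),y\rangle\ge\langle v,y\rangle-\frac{\|y\|\|v\|^3}{2\ell^2}\ge\langle v,y\rangle-\frac{\|v\|^2}2=\frac{\|y\|^2-\|y-v\|^2}{2}.$$

This is at least $3\varepsilon\|y\|^2/8$, because $1-(1+\varepsilon)^{-2}\ge3\varepsilon/4$ for $\varepsilon\le1$.

If $\|y\|>2\ell/3$, then $\|y\|\le2(\|y\|-\ell/3)$. Using $\|\phi\|\le1$,

$$\ell\langle\phi(v/\ell),y\rangle\ge-\tfrac32\|y\|^2\ge\tfrac\varepsilon3\|y\|^2-2\|y\|^2\ge\tfrac\varepsilon3\|y\|^2-8(\|y\|-\ell/3)^2.\qquad\square$$

### A.3 Proof of Lemma 4.3

Let $\mathbb Q_0$ be the standard Gaussian law of $\xi$. For fixed $x$, let $\nu$ be the first $k<n$ with $\|x-m_k\|\le\varrho$, and let $\nu=n$ if there is none. This is a stopping time for the filtration $\mathcal F_k=\sigma(\xi_0,\dots,\xi_{k-1})$. Define

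$$\pi(x)=\mathbb Q_0(\nu<n),\qquad U=\{x:\pi(x)\ge e^{-K-2u}\}.$$

Draw $\lceil ue^{K+2u}\rceil$ independent trajectories from $\mathbb Q_0$, and place a ball of radius $\varrho$ at each of their estimates $m_k$. There are at most $n(u+1)e^{K+2u}\le e^{K+4u}\le e^{2K}$ balls. Each $x\in U$ is left uncovered with probability at most $e^{-u}$. Some realization therefore covers mass at least $\mu(U)-e^{-u}$, which proves the first claim.

By (2), the likelihood ratio of $\xi$ under $\mathbb P_x$ against $\mathbb Q_0$ on $\mathcal F_\nu$ is

$$\exp\Big(\sum_{k<\nu}\sqrt{h_k}\,\langle x-m_k,\zeta_k\rangle+\tfrac12E_\nu\Big).$$

By (6), it is at most $e^{E_\nu+u}$ outside an $\mathcal F_\nu$-measurable event of $\mathbb P_x$-probability at most $e^{-u}$. When $X=x$, we have $\mathcal C=\{\nu<n,\ E_\nu<K\}$. Changing measure gives

$$\mathbb P_x(\mathcal C)\le e^{-u}+e^{K+u}\pi(x).$$

This is at most $2e^{-u}$ for $x\notin U$. Integrating over $x\sim P$ proves the second claim. $\square$

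### A.4 Proof of Lemma 4.4

*Part (i).* For $j\ge1$ we have $\tau_j\le b\|X-c_j\|^2+1/T$. Jensen's inequality and $\lambda_j\le b\lambda_{j-1}$ give

$$\lambda_j\tau_j\le b^2\sum_{k\in I_{j-1}}h_k\|X-m_k\|^2+\lambda_j/T .$$

Sum over $1\le j\le j(\theta-1)$. Every index $k$ that appears is smaller than $\theta-1$, and $E_{\theta-1}<K$. The sum is therefore at most $b^2K+1$. Finally, $\lambda_0\tau_0=1$.

*Part (ii).* For $s\in\mathcal S$, let $D_j(s)$ be the closed ball of radius $\sqrt{s_j}$ centered at $c_i$, where $i$ is the first index with $s_i=s_j$. Define

$$g_k(s)=\Pi_{D_{j(k)}(s)}(m_k)-m_k,\qquad G(s)=\sum_{k<n}h_k\|g_k(s)\|^2 .$$

For fixed $s$, the vector $g_k(s)$ is a function of $\xi_0,\dots,\xi_{k-1}$. By (6) and a union bound, the event

$$F_1=\Big\{\exists s\in\mathcal S:\ \tfrac12\sum_k\sqrt{h_k}\langle g_k(s),\xi_k\rangle>\tfrac18G(s)+u\Big\}$$

satisfies $\mathbb Q(F_1)\le Ne^{-u}$.

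The vector $g_k(\tau)$ depends on the profile only through $\tau_0,\dots,\tau_{j(k)}$. It is therefore a function of $X$ and $\zeta_0,\dots,\zeta_{k-1}$. Under $\mathbb P$, the sequence $\zeta$ is standard Gaussian and independent of $X$. By (6), the event

$$F_2=\Big\{-\tfrac12\sum_k\sqrt{h_k}\langle g_k(\tau),\zeta_k\rangle>\tfrac18G(\tau)+u\Big\}$$

satisfies $\mathbb P(F_2)\le e^{-u}$.

Suppose now that $\|X-m_0\|\le1$. Then $X\in D_j(\tau)$ for every $j$. Indeed, either the first index $i$ is $0$, or $\tau_i<\tau_{i-1}$ and hence $\tau_i\ge\|X-c_i\|^2$. The projection inequality for convex sets and the triangle inequality give

$$\langle g_k(\tau),X-m_k\rangle\ge\|g_k(\tau)\|^2,\qquad \|X-m_k\|\le\|g_k(\tau)\|+2\sqrt{\tau_{j(k)}} . \tag{8}$$

Outside $F_1\cup F_2$, the first inequality in (8) and equation (2) yield

$$\tfrac12G(\tau)\le\tfrac12\sum_k\sqrt{h_k}\langle g_k(\tau),\xi_k-\zeta_k\rangle\le\tfrac14G(\tau)+2u .$$

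Thus $G(\tau)\le8u$, and the second inequality in (8) completes the proof. $\square$

### A.5 Proof of Proposition 5.1

For fixed $z$, each $S_{s,i}(z)$ has law $\mathcal N(0,V_{s,i})$. A Gaussian tail bound and a union bound over the $nNM$ statistics prove soundness.

Consider one run, and collect the coefficients of $H_{k,0},\dots,H_{k,A}$ in a standard Gaussian vector $\Gamma^{(k)}$. Equation (4) reads $\xi_k=O_k\Gamma^{(k)}$, where the matrix $O_k$ depends only on $m_k$ and the weights. Lemma 4.1 gives $O_kO_k^\top=I_d$.

The run can equivalently be generated in the following order. Draw independently the guess $s$ (if there is one), a pair $(\xi,X)\sim\mathbb Q$, and standard Gaussian vectors $\widetilde\Gamma^{(k)}$. Then set

$$\Gamma^{(k)}=O_k^\top\xi_k+(I-O_k^\top O_k)\widetilde\Gamma^{(k)} . \tag{9}$$

Given the guess and the earlier steps, the right side is standard Gaussian, and it satisfies $O_k\Gamma^{(k)}=\xi_k$. By induction on $k$, this construction has the same joint law as the actual run. In particular, every run outputs a sample from $\mu$.

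In the restart variant, the event $\{\tau=s\}$ has conditional probability $1/N$ given $(\xi,X,\widetilde\Gamma)$, so it is independent of these variables. The index of the returned run is a function of the matching indicators alone. The returned run therefore also has $(\xi,X)\sim\mathbb Q$. $\square$

### A.6 Proof of Theorem 5.2

*Step 1 (reduction to one run).* In the restart variant, no run matches with probability $(1-1/N)^M\le\alpha$. Condition on there being a match, and consider the returned run. By A.5, the following hold in both variants:

- The pair $(\xi,X)$ has law $\mathbb Q$.
- The part of the key used in this run is given by (9), with $\widetilde\Gamma$ independent of $(\xi,X,Z_1,\dots,Z_L)$.
- The matrices $O_k$ are functions of $(\xi,X)$, and the weight on level $a_k(\tau)$ equals $w$.

Extend $\mathbb Q$ and $\mathbb P$ by the attack kernel. Inequality (3) is preserved, since integrating it over level sets extends it to $[0,1]$-valued functions. Under the extended $\mathbb P$, the sequence $\zeta$ is independent of $(X,Z_1,\dots,Z_L)$.

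We show that the statistic $S_{\tau,\theta}$ exceeds its threshold. Write $\ell_k=\ell_k(\tau)$.

*Step 2 (variance).* Let $k<\theta$ and $j=j(k)$. Lemma 4.4(i) gives

$$\lambda_j\tau_j\le2b^2K\le2^AK/(J+1).$$

A level satisfying the inequality that defines $a_k(\tau)$ therefore exists. By minimality of that level,

$$36\tau_j\le\ell_k^2\le36\max\Big\{\frac K{(J+1)\lambda_j},\ 2\tau_j\Big\}. \tag{10}$$

Summing and using Lemma 4.4(i) again, we obtain, for every $(\xi,X)$,

$$V_{\tau,\theta}\le36(K+2b^2K+4)\le\overline V:=90b^2K .$$

*Step 3 (decomposition).* Let $Z$ be one entry of the list, and put $\phi_k=\phi((Z-m_k)/\ell_k)$. We can write $H_{k,a_k(\tau)}(Z/\ell_k)=\langle f_k,\Gamma^{(k)}\rangle$ for a unit vector $f_k$. Lemma 4.1 gives $O_kf_k=w\phi_k$. By (9) and (2),

$$S_{\tau,\theta}(Z)=w\sum_{k<\theta}h_k\ell_k\langle\phi_k,X-m_k\rangle+R_1+R_2, \tag{11}$$

where

$$R_1=w\sum_{k<\theta}\sqrt{h_k}\,\ell_k\langle\phi_k,\zeta_k\rangle,\qquad R_2=\sum_{k<\theta}\sqrt{h_k}\,\ell_k\big\langle f_k,(I-O_k^\top O_k)\widetilde\Gamma^{(k)}\big\rangle .$$

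The quantities $\mathbf 1\{k<\theta\}$, $\ell_k$ and $\phi_k$ are functions of $X$, $Z$ and $\zeta_0,\dots,\zeta_{k-1}$. Let $F_3$ be the event that $R_1<-\sqrt{2\overline Vu}$ for some list entry. By (7), $\mathbb P(F_3)\le Le^{-u}$.

Given $\xi$, $X$ and the list, $R_2$ is a centered Gaussian with variance at most $\overline V$. The event $F_4$ that $R_2<-\sqrt{2\overline Vu}$ for some entry therefore has probability at most $Le^{-u}$ in the actual experiment.

*Step 4 (exceptional events).* Apply Lemma 4.3 with $\varrho=(1+\varepsilon)r$, and put $F_5=\mathcal C\cap\{X\notin U\}$. One application of (3) gives

$$\mathbb Q(F_2\cup F_3\cup F_5)\le(L+3)e^{\Lambda-u}+\eta .$$

The event $\{X\in U\}\cup F_1\cup\dots\cup F_5$ consequently has probability at most

$$\mathrm{Cover}_\mu(\varrho,e^{2K})+\eta+(N+2L+4)e^{\Lambda-u}.$$

The last term is at most $\alpha$ by the definition of $u$.

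*Step 5 (detection).* Outside this event, $\mathcal C$ fails, so $\|X-m_k\|>(1+\varepsilon)r$ for every $k<\theta$. It follows that $E_\theta\ge K$. This holds by definition if $\theta<n$, and otherwise $E_n\ge Tr^2\ge K$.

Let $Z$ be any list entry with $\|Z-X\|\le r$. Lemma 4.2 applies at every $k<\theta$ with $y=X-m_k$ and $v=Z-m_k$. By (10), $\ell_k/3\ge2\sqrt{\tau_{j(k)}}$. Lemma 4.4(ii) and (11) now give

$$S_{\tau,\theta}(Z)\ge w\Big(\frac{\varepsilon K}3-64u\Big)-2\sqrt{2\overline Vu}.$$

The detection threshold is at most $\sqrt{2\overline Vu}$. Condition (5) implies

$$3\sqrt{2\overline Vu}\le41b\sqrt{Ku}\le\frac{41}{128}\,w\varepsilon K,\qquad 64u\le\frac{\varepsilon K}{1024}.$$

Since $\frac13-\frac1{1024}>\frac{41}{128}$, the detector accepts $Z$. Adding the probabilities from Steps 1 and 4 proves the theorem. $\square$

### A.7 Proofs of Proposition 5.3 and Corollary 5.4

Fix at most $B$ centers, and let the attack return the center nearest to $X$. By soundness, the probability that any center is accepted is at most $B\alpha$. Since $X\sim\mu$, the attack succeeds with probability at least the covered mass minus $B\alpha$. Taking the supremum over the centers proves the proposition.

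For the corollary, $M\le N/\alpha$ and the hypothesis give $u\le4\log(1/\alpha)$, so (5) holds. Moreover, $e^{2K}\alpha^\kappa=\alpha$. The proposition therefore gives

$$\mathrm{Cover}_\mu\big((1+\varepsilon)r,e^{2K}\big)\le\beta^*_\mu\big((1+\varepsilon)r,\alpha^\kappa\big)+\alpha .$$

Substitute this into Theorem 5.2. $\square$

### A.8 Proof of Proposition 6.1

Let $\psi(t)=\mathbb E\|X_0-\mathbb E[X_0\mid\overline Y_t]\|^2$. This function is nonincreasing and at most $\min(1,d/t)$. The I-MMSE identity (Guo et al., 2005) states that $I(X_0;\overline Y_t)=\frac12\int_0^t\psi$.

Let $D$ be the relative entropy of the path $(\overline Y_{t_k})_{k\le n'}$ with respect to the sampler's path. The likelihood ratio in A.3, the chain rule, and the sufficiency of $\overline Y_{T'}$ for $X_0$ give

$$2D=\sum_{k<n'}h_k\,\mathbb E\|X_0-\widehat m_k(\overline Y_{t_k})\|^2-2I(X_0;\overline Y_{T'})\le\mathcal E^2+\sum_{k<n'}h_k\big(\psi(t_k)-\psi(t_{k+1})\big).$$

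Use $h_k\le\gamma\max(1,t_k)$ and sum by parts. The last sum is at most

$$\gamma\Big(\psi(0)+\int_1^{T'}\psi(t)\,dt\Big)\le\gamma(1+d\log T').$$

By Pinsker's inequality, the total variation distance between the two paths is at most the first term of $\eta$.

Next put $\overline X=\Pi_\Omega(\overline Y_{T'}/T')$, let $P$ be its law, and write $\beta=T/T'\le1/2$. Given $\overline Y_{T'}=y$, the vector $\overline Y_T$ has law $\mathcal N(\beta y,T(1-\beta)I_d)$. Under $\mathbb P_x$, the state at time $T$ has law $\mathcal N(Tx,TI_d)$. In both cases, the earlier path is the same Brownian bridge given that state. For $x=\Pi_\Omega(y/T')$, the relative entropy between these two laws on $[0,T]$ is therefore

$$\frac T2\|y/T'-x\|^2+\frac d2\big(-\log(1-\beta)-\beta\big).$$

Since $X_0\in\Omega$, we have $\mathbb E\|\overline Y_{T'}/T'-\overline X\|^2\le d/T'$. The display thus has expectation at most $d\beta$. By data processing and Pinsker's inequality, the law of $((\overline Y_{t_k})_{k\le n},\overline X)$ is within $\sqrt{d\beta/2}$ of $\mathbb P$ in total variation. The triangle inequality proves (3) with $\Lambda=0$.

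Finally, projection is nonexpansive, so $\mathbb E\|\overline X-X_0\|^2\le d/T'$. A maximal coupling of $X$ with $\overline X$ and Markov's inequality give the last claim. $\square$

### A.9 Proof of Corollary 7.1

Translate the sphere to the origin, and consider a ball of radius $\varrho<\rho$ that meets it. Projecting the center $c$ onto the subspace can only enlarge the intersection. After this projection $c\ne0$, and every point $x$ of the intersection satisfies

$$\langle x,c\rangle\ge\tfrac12(\rho^2+\|c\|^2-\varrho^2)\ge\|c\|\sqrt{\rho^2-\varrho^2}.$$

A cap $\{x_1\ge t\}$ of the unit sphere in $\mathbb R^{k_0}$ has measure at most $e^{-k_0t^2/2}$ (Ball, 1997). Hence

$$\mathrm{Cover}_{P_0}\big((1-\delta/4)\rho,B\big)\le Be^{-\delta k_0/8}.$$

Take $b=4$, $\varepsilon=\delta/2$, $r=(1-\delta)\rho$, $\sigma=\delta\rho/4$ and $K=\delta k_0/32$. Let $T$ be the least power of four that is at least $K/r^2$. Put $T'=d^2\max(T,\sigma^{-2})$ and $\gamma=d^{-2}$. These parameters are polynomial in $d$, and Proposition 6.1 gives $\eta=o(1)$.

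Since $(1+\varepsilon)r+\sigma\le(1-\delta/4)\rho$, the coupling in Proposition 6.1 yields

$$\mathrm{Cover}_\mu\big((1+\varepsilon)r,e^{2K}\big)\le e^{-\delta k_0/16}+o(1).$$

Choose $\log(1/\alpha)=c'\delta^3k_0$ for a small absolute constant $c'>0$. Then $u=\log(1/\alpha)+O(\log d)$, so (5) holds for large $d$ and Theorem 5.2 applies.

For the converse, the same coupling gives $\mathrm{Cover}_\mu((1+\delta)\rho,1)=1-o(1)$. Apply Proposition 5.3 with $B=1$. $\square$
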